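# Minimax Rates for Online Estimation with Black-Box Offline Oracles and General Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study oracle-efficient online estimation (OEOE). A learner must predict an unknown $f_\star\in\mathcal F$ on $T$ adversarial covariates, and its only information about the outcomes comes from an offline estimator with in-sample error at most $\beta\ge1$. We first give a polynomial-time reduction for conditional density estimation, classification and Gaussian regression. It turns any ordinary online estimator with error $R(T)$ into an OEOE learner with error $O(\beta R(T/\beta))$. The previous reduction has error of order $\sqrt T$ even when $R$ is constant.

Our main result determines the minimax error, up to constant factors, for every function class and every metric-like loss:
$$\Theta\Big(\inf_{\gamma>0}\{\beta\,\mathrm{bdim}_\gamma(\mathcal F)+\gamma T\}\Big).$$
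Here $\mathrm{bdim}$ is a branching version of the eluder dimension that we introduce. The rate is $\Theta(\min\{\beta\,\mathrm{Ldim}(\mathcal F),T\})$ for every classification problem, and $\widetilde\Theta(\beta^{2/(p+2)}T^{p/(p+2)})$ for every regression class with sequential fat-shattering dimension $\Theta(\alpha^{-p})$.

## 1 Introduction

Oracle-Efficient Online Estimation (OEOE) is a model introduced by Foster, Han, Qian and Rakhlin [8] to compare two kinds of statistical guarantee. An *offline* estimator, such as least squares or maximum likelihood, is accurate on the covariates it was trained on. An *online* estimator is accurate on the next covariate, which an adversary may choose. In OEOE, a black-box offline estimator is refitted after every round. The learner sees its outputs and the past covariates, but no outcomes, and must produce an online estimator.

The model is motivated by interactive decision making, where general algorithms require online estimators [9, 10] although the available tools are mostly offline. It also describes a user who relies on a regularly retrained model and has no access to its training labels. The difficulty is that the black box may revise its answers. It may be wrong on $\beta$ past examples at all times, and on different ones each time.

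For finite classes, [8] proves the bound $O(\beta\min\{\log|\mathcal F|,|\mathcal X|\log T\})$ and exhibits a class for which it is nearly tight. For infinite classes, and for computational efficiency, that paper reduces to online learning with delayed feedback. The learner waits $N$ rounds before it trusts a label, at a cost of order $N+\beta T/N\ge\sqrt{\beta T}$ whatever the class.

This leaves large gaps. For binary classification, the bounds of [8] are $\widetilde O(\sqrt{\beta\,\mathrm{Ldim}(\mathcal F)\,T})$ and $\Omega(\mathrm{Ldim}(\mathcal F))$. Its efficient reduction for conditional density estimation also grows as $\sqrt T$, and assumes bounded density ratios. We therefore ask: *What is the optimal online error for a given function class, and does computational efficiency force a polynomial dependence on the horizon?*

**Summary of our contributions.**

(1) We give an efficient reduction from OEOE to ordinary online estimation with error $O(\beta R(T/\beta))$ (Theorem 3.3). It needs no bound on density ratios, and the base estimator needs no guarantee on misspecified data. The factor $\beta$ is optimal.

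(2) We characterize the minimax error of every class under every metric-like loss, with no logarithmic gap (Theorem 4.2). The optimal learner is deterministic and changes its estimator only $O(\mathrm{bdim}_\gamma(\mathcal F))$ times. It pays for the oracle's unreliability once per change, which removes the $\sqrt{\beta T}$ term.

(3) We evaluate the dimension for classification, finite classes and real-valued regression (Corollary 4.8). We also remove the assumption of [8] that $\beta$ is known (Proposition 4.9).

### 1.1 Additional related work

**Offline oracles.** Offline regression suffices for contextual bandits with i.i.d. contexts [16, 19]. Other work studies learners that see the labels and choose their own queries to an optimization oracle; see [2]. Neither setting covers OEOE. For binary classes, the finite-class algorithm of [8] can be run on the experts of [4] to obtain $O(\beta\,\mathrm{Ldim}(\mathcal F)\log T)$. In that special case, our contribution is the exact rate and the efficient reduction.

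**Online dimensions.** The case $\beta=0$ is realizable online learning, which has been studied for classification [6, 13] and regression [1, 7]. Our dimension combines the trees of those works and of [17] with the independence condition of the eluder dimension [18]. Lemma 4.3 adapts Littlestone's Standard Optimal Algorithm [13], which has a multi-scale version in [7]. Splitting a learner into one copy that accepts a doubtful label and one that ignores it is a technique from [3, 5].

**Delays and stability.** Running a learner on subsequences is a classical way to handle delays [20]. Levy et al. [12] compare a learner with missing feedback to a hypothetical run on complete data, and bound the difference by stability. Section 3 uses a comparison of this kind, with stability obtained by subsampling and aggregation as in [15]. The median we use is from [11, 14].

## 2 Problem Setup

**Estimation instance.** We are given a covariate space $\mathcal X$, a value space $\mathcal Z$ and a nonempty class $\mathcal F\subseteq\mathcal Z^{\mathcal X}$. Outcomes are drawn as $y\sim\mathcal K(f_\star(x))$ for a known kernel $\mathcal K$. The loss $D:\mathcal Z^2\to[0,1]$ is *metric-like*: it is symmetric, $D(z,z)=0$, and for some $C\ge1$,
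$$D(z,z')\le C\big(D(z,z'')+D(z'',z')\big)\qquad\text{for all }z,z',z''.$$
We call this the triangle inequality. The main examples are:

- *Classification:* $\mathcal K(z)=\delta_z$, with the 0/1 loss and $C=1$.
- *Regression:* $\mathcal Z=[0,1]$ and $\mathcal K(z)=\mathcal N(z,\sigma^2)$, with the square loss and $C=2$.
- *Conditional density estimation:* values are distributions and $\mathcal K(z)=z$. The loss is $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, with $C=2$.

**Offline oracle.** The adversary fixes $f_\star\in\mathcal F$. In each round $t=1,\dots,T$, the learner first receives a function $\hat f_t:\mathcal X\to\mathcal Z$ satisfying
$$\sum_{s<t}D\big(\hat f_t(x_s),f_\star(x_s)\big)\le\beta. \tag{1}$$
It then outputs a possibly randomized estimator $\bar f_t:\mathcal X\to\mathcal Z$. The adversary chooses and reveals $x_t$, knowing the past but not the learner's coins for the current round. The oracle is a black box, so any sequence satisfying (1) is allowed. We assume $\beta\ge1$ throughout.

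**Learning objective.** The learner minimizes
$$\mathrm{Est}_T=\sum_{t=1}^TD\big(\bar f_t(x_t),f_\star(x_t)\big).$$
We write $V(\mathcal F,\beta,T)$ for the minimax value of $\mathbb E[\mathrm{Est}_T]$.

**Medians.** Let $\nu$ be a nonzero, finitely supported measure on $\mathcal Z$. Let $r(z)$ be the least $r$ such that $\{z':D(z',z)\le r\}$ has more than half of the mass. Define $\mathrm{med}(\nu)$ to be a point of the support that minimizes $r(\cdot)$. The following standard fact is proved in Appendix A.

**Lemma 2.1.** *For every $z\in\mathcal Z$, at least half of the mass of $\nu$ lies on points $z'$ with $D(z',z)\ge D(\mathrm{med}(\nu),z)/(3C^2)$.*

## 3 Warmup: An Efficient Reduction

Suppose we have an online estimator $\mathcal A$ that works when it sees true outcomes. We assume that it returns an estimator on every input, which can be enforced with a time limit and a default output.

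**Assumption 3.1.** There is a concave nondecreasing $R:[0,T]\to\mathbb R_+$ with the following property. For all $f_\star\in\mathcal F$, all $n\le T$ and all fixed $x_1,\dots,x_n$, the expected cumulative error of $\mathcal A$ on independent outcomes $y_i\sim\mathcal K(f_\star(x_i))$ is at most $R(n)$.

**Assumption 3.2.** For some $\kappa\ge1$, we have $H^2(\mathcal K(z),\mathcal K(z'))\le\kappa D(z,z')$ for all $z,z'$.

A guarantee for the single horizon $T$ gives Assumption 3.1 with a constant function $R$. Assumption 3.2 holds with $\kappa=1$ for density estimation and classification, and with $\kappa=\max\{1,1/(8\sigma^2)\}$ for regression.

### 3.1 Algorithm: Median of Subsampled Reruns

> **Algorithm 1.** Parameters: a number of runs $M$, and $\rho=1/(128\kappa\beta)$. In round $t$:
>
> 1. Independently for $j=1,\dots,M$:
>    - keep each $s<t$ with probability $\rho$;
>    - draw $\tilde y_s\sim\mathcal K(\hat f_t(x_s))$ for every kept $s$;
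>    - run $\mathcal A$ from scratch on the kept pairs $(x_s,\tilde y_s)$, in order, and let $h_j$ be its next estimator.
> 2. Output $\bar f_t(x)=\mathrm{med}\big(\sum_j\delta_{h_j(x)}\big)$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, Algorithm 1 with $M=\lceil8\ln(T/\delta)\rceil$ satisfies, with probability at least $1-\delta$,*
$$\mathrm{Est}_T\le3072\,C^2\kappa\,\beta\,R(T/\beta).$$
*If $\mathcal X$ is finite and $M=\lceil8\ln(|\mathcal X|T/\delta)\rceil$, this holds even when $x_t$ depends on the realized $\bar f_t$.*

After subsampling, the simulated data are within total variation $1/8$ of true data. An error probability of $1/8$ in every round would ruin a single run, but the median tolerates it. The proof is in Appendix A.

**Computational efficiency.** Each round uses $M$ runs of $\mathcal A$ and at most $Mt$ samples from $\mathcal K$. Each prediction uses $M^2$ evaluations of $D$. Only the latest oracle output is needed.

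**Decision making.** In the framework of [9], let $\mathcal X$ be a finite set of decisions, $f(x)$ the law of the feedback, and $\mathrm{gap}_f(x)$ the suboptimality of $x$ under $f$. Suppose that for every $\eta>0$ and every estimator $\bar f$, some distribution $q$ satisfies
$$\mathbb E_{x\sim q}\big[\mathrm{gap}_f(x)-\eta H^2(f(x),\bar f(x))\big]\le\Gamma/\eta\qquad\text{for all }f\in\mathcal F.$$
Playing such a $q$ for $\bar f_t$ and summing over rounds bounds the expected regret by $\Gamma T/\eta+\eta\,\mathbb E[\mathrm{Est}_T]$. For constant $R\ge1$, Theorem 3.3 with $\delta=1/T$ then gives regret $O(\sqrt{\Gamma\beta RT})$. An estimation error of order $\sqrt T$ would give only $T^{3/4}$.

**Matching lower bound.** In classification, the Standard Optimal Algorithm has $R=\mathrm{Ldim}(\mathcal F)$. By Corollary 4.8, the factor $\beta$ is then necessary for every class once $T\ge\beta\,\mathrm{Ldim}(\mathcal F)$. For example, for parities on $n$ bits, Algorithm 1 with Gaussian elimination attains the optimal error $\Theta(\beta n)$ in polynomial time.

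## 4 General Function Classes

We now drop both assumptions. Ordinary online complexity cannot determine $V$ in general, since one oracle output may reveal far more than one outcome. The right measure must describe how long an oracle can hide information.

For a list $S=((x_i,\alpha_i))_i$ of covariates and positive scales, define
$$D_S(f,g)=\sum_iD\big(f(x_i),g(x_i)\big)/\alpha_i.$$
This satisfies the triangle inequality with the same constant $C$. We write $S+S'$ for concatenation.

**Definition 4.1 (Branching eluder dimension).** A *$\gamma$-tree* is a complete binary tree with a pair $(x_v,\gamma_v)$, $\gamma_v\ge\gamma$, at each internal node $v$, and a function at each leaf. Let $S_v$ list the pairs at the strict ancestors of $v$. Any two distinct leaves $f,f'$ with lowest common ancestor $v$ must satisfy
$$\text{(E1)}\quad D\big(f(x_v),f'(x_v)\big)\ge\gamma_v,\qquad\qquad\text{(E2)}\quad D_{S_v}(f,f')\le\tfrac12.$$
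The dimension $\mathrm{bdim}_\gamma(\mathcal F)$ is the supremum of the depths of $\gamma$-trees with leaves in $\mathcal F$.

As in the eluder dimension, two functions are close on the past and far apart at the next point. As in the Littlestone dimension, both alternatives must allow the process to continue.

**Theorem 4.2.** *Let $\Psi(\beta,T)=\inf_{\gamma>0}\{\beta\,\mathrm{bdim}_\gamma(\mathcal F)+\gamma T\}$. For every class, every metric-like loss, every $\beta\ge1$ and every $T$,*
$$\frac{\Psi(\beta,T)}{12C^2}\le V(\mathcal F,\beta,T)\le9000\,C^6\,\Psi(\beta,T).$$

### 4.1 Algorithm: Lazy Median over Version Spaces

Fix $\gamma>0$ with $d=\mathrm{bdim}_\gamma(\mathcal F)<\infty$. For a list $S$ and $G\subseteq\mathcal F$, let $\mathrm{rank}(S,G)$ be the largest depth of a $\gamma$-tree with leaves in $G$ that satisfies (E2) with $S+S_v$ in place of $S_v$. The rank is $-1$ if $G$ is empty, and lies in $\{0,\dots,d\}$ otherwise.

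A *state* is a pair $\omega=(S,G)$ with $D_S(f,f')\le1/2$ for all $f,f'\in G$. Given a covariate $x$, a scale $\alpha$ and a function $g$, define $\mathrm{Up}(\omega;x,\alpha,g)=(S',G')$ by
$$S'=S+(x,\alpha),\qquad G'=\{f\in G:D_{S'}(f,g)\le1/(4C)\}.$$
By the triangle inequality, this is again a state. The next lemma, proved in Appendix B, assigns a predictor to each state.

**Lemma 4.3.** *Every state $\omega=(S,G)$ with $G\ne\emptyset$ has a predictor $\phi_\omega:\mathcal X\to\mathcal Z$ such that, for all $x$, all $g$ and all $\alpha\ge\gamma$,*
$$D\big(\phi_\omega(x),g(x)\big)>6C^2\alpha\quad\Longrightarrow\quad\mathrm{rank}\big(\mathrm{Up}(\omega;x,\alpha,g)\big)<\mathrm{rank}(\omega).$$

When $G$ is empty, we choose $\phi_\omega$ arbitrarily. The algorithm maintains a finitely supported measure $\mu$ on states and predicts with
$$h_\mu(x)=\mathrm{med}\Big(\sum_\omega\mu(\omega)\,\delta_{\phi_\omega(x)}\Big).$$
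It keeps $\mu$ fixed during an *epoch*, which ends when the oracle reports enough error.

> **Algorithm 2.** Set $\Lambda=20C^4$ and $B=40C\Lambda\beta$. Start with $\mu=\delta_{(\emptyset,\mathcal F)}$ and an empty epoch $I$. In round $t$:
>
> 1. For $s\in I$, let $e_s=D(h_\mu(x_s),\hat f_t(x_s))$ if this is at least $\Lambda\gamma$, and $e_s=0$ otherwise. Let $e(I)=\sum_{s\in I}e_s$.
> 2. If $e(I)\ge B$, close the epoch as follows. For $e_s>0$, set $\alpha_s=e_s/\Lambda$. Say that $\omega$ *errs at $s$* if $D(\phi_\omega(x_s),\hat f_t(x_s))>6C^2\alpha_s$, and let
> $$\nu_{\omega,s}=\begin{cases}\frac14\delta_\omega+\frac14\delta_{\mathrm{Up}(\omega;x_s,\alpha_s,\hat f_t)}&\text{if }\omega\text{ errs at }s,\\ \delta_\omega&\text{otherwise.}\end{cases}$$
> Update $\mu\leftarrow\sum_{s\in I:\,e_s>0}\frac{e_s}{e(I)}\sum_\omega\mu(\omega)\,\nu_{\omega,s}$, and reset $I\leftarrow\emptyset$.
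> 3. Output $\bar f_t=h_\mu$ and add $t$ to $I$.

**Theorem 4.4.** *On every sequence satisfying (1), Algorithm 2 changes its estimator at most $10d$ times, and*
$$\mathrm{Est}_T\le802\,C^6\beta\,(10d+1)+20\,C^5\gamma T.$$

**Why the scales are needed.** Each epoch is represented by one round, chosen in proportion to $e_s$ and given weight proportional to $1/e_s$. The two factors cancel. Hence any later oracle output has a small expected weighted error on all the representatives together, however many epochs there are.

### 4.2 Analysis

Fix a run of the algorithm, and let $I_1,\dots,I_m$ be its closed epochs. Let $g_k$ be the oracle output that closed $I_k$. For $s\in I_k$, the quantities $e_s$ and $\alpha_s$ refer to their values at that moment. Let $W$ be the final total mass of $\mu$. We bound $m$ by estimating $W$ from both sides, and then bound the error of each epoch.

**Lemma 4.5 (Mass upper bound).** $W\le(3/4)^m$.

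*Proof.* Consider an update, and a round $s\in I_k$ with $e_s>0$. By Lemma 2.1, at least half of the mass lies on states with
$$D\big(\phi_\omega(x_s),g_k(x_s)\big)\ge\frac{e_s}{3C^2}=\frac{20}{3}C^2\alpha_s.$$
These states err at $s$, and for each of them $\nu_{\omega,s}$ has mass $1/2$. Averaging over $s$, the update multiplies the total mass by at most $3/4$. ∎

The next lemma is where realizability is used.

**Lemma 4.6 (Mass lower bound).** $W\ge4^{-d-m/10}$.

*Proof.* Draw $s_k\in I_k$ independently, with $\Pr(s_k=s)=e_s/e(I_k)$. This randomness exists only in the analysis, so the run does not depend on it. Let $L_k=((x_{s_i},\alpha_{s_i}))_{i\le k}$. The function $g_k$ was produced after all rounds of $I_1,\dots,I_k$, so (1) gives
$$\mathbb E\,D_{L_k}(f_\star,g_k)=\sum_{i\le k}\ \sum_{s\in I_i:\,e_s>0}\frac{\Lambda}{e(I_i)}\,D\big(f_\star(x_s),g_k(x_s)\big)\le\frac{\Lambda\beta}{B}=\frac1{40C}.$$
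Call $k$ *bad* if $D_{L_k}(f_\star,g_k)>1/(4C)$, and let $N$ be the number of bad indices. Markov's inequality gives $\mathbb EN\le m/10$.

Define a sequence of states starting from $\omega_0=(\emptyset,\mathcal F)$. If $\omega_{k-1}$ errs at $s_k$ and $k$ is not bad, let
$$\omega_k=\mathrm{Up}(\omega_{k-1};x_{s_k},\alpha_{s_k},g_k).$$
Otherwise, let $\omega_k=\omega_{k-1}$.

The list of $\omega_k$ is a sublist of $L_k$, so $f_\star$ survives every update. All of these states therefore have nonnegative rank. Since $\alpha_{s_k}\ge\gamma$, Lemma 4.3 shows that each update lowers the rank. Thus there are at most $d$ updates, and $\omega_{k-1}$ errs at $s_k$ for at most $d+N$ indices $k$.

The measure $\nu_{\omega_{k-1},s_k}$ gives $\omega_k$ mass at least $1/4$ at those indices, and mass $1$ at all others. Expanding the linear recursion for $\mu$ and applying Jensen's inequality,
$$W\ge\mathbb E\prod_{k=1}^m\nu_{\omega_{k-1},s_k}(\omega_k)\ge\mathbb E\,4^{-d-N}\ge4^{-d-m/10}.\qquad∎$$

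**Lemma 4.7 (Error of an epoch).** *Every epoch $I$, closed or not, contributes at most $802C^6\beta+20C^5\gamma|I|$ to $\mathrm{Est}_T$.*

*Proof.* Let $h$ be the estimator used in $I$, and let $t$ be the last round of $I$. Either $I\setminus\{t\}$ is empty, or the test in round $t$ did not close it. In both cases,
$$\sum_{s\in I\setminus\{t\}}D\big(h(x_s),\hat f_t(x_s)\big)\le B+\Lambda\gamma|I|.$$
By (1) and the triangle inequality, the true error on these rounds is at most $C(B+\Lambda\gamma|I|+\beta)$. Round $t$ adds at most $1\le\beta$. Substituting $B=800C^5\beta$ proves the claim. ∎

*Proof of Theorem 4.4.* Lemmas 4.5 and 4.6 give $m(\log_4(4/3)-1/10)\le d$. Since $\log_4(4/3)>1/5$, we have $m\le10d$. Now sum Lemma 4.7 over the $m+1$ epochs. ∎

*Proof of Theorem 4.2.* If $1\le d<\infty$, Theorem 4.4 gives error at most $9000C^6(\beta d+\gamma T)$. If $d=0$, any two members of $\mathcal F$ are within $\gamma$ at every covariate, so a fixed member has error at most $\gamma T$. Taking the infimum over $\gamma$ proves the upper bound.

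Theorem C.1 in Appendix C shows that, for every $\gamma>0$,
$$V(\mathcal F,\beta,T)\ge\frac{\min\{\beta\,\mathrm{bdim}_\gamma(\mathcal F),\gamma T\}}{6C^2}.$$
We have $\Psi\le T$, because the dimension vanishes for $\gamma>1$. If $\Psi>0$, take $\gamma=\Psi/(2T)$. The definition of $\Psi$ gives $\beta\,\mathrm{bdim}_\gamma(\mathcal F)\ge\Psi/2$, and the lower bound follows. ∎

### 4.3 Rates for standard classes

The *Littlestone dimension* $\mathrm{Ldim}$ [6, 13] is the largest depth of a complete binary tree, with covariates at the nodes and members of $\mathcal F$ at the leaves, satisfying the following condition. At each node $v$, the leaves of each child subtree share one value at $x_v$, and the two values differ. The *sequential fat-shattering dimension* $\mathrm{sfat}_\alpha$ [17] instead requires every leaf of one child subtree to exceed every leaf of the other by at least $\alpha$ at $x_v$.

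**Corollary 4.8.** *Let $\gamma,\alpha\in(0,1]$.*

1. *For the 0/1 loss on any label set, $\mathrm{bdim}_\gamma=\mathrm{Ldim}$. Hence $V=\Theta(\min\{\beta\,\mathrm{Ldim}(\mathcal F),T\})$.*

2. *For every loss, $\mathrm{bdim}_\gamma(\mathcal F)\le\min\{\log_2|\mathcal F|,\ |\mathcal X|\log_2(2/\gamma)\}$. For $\mathcal F=[0,1]^{\mathcal X}$ with the square loss, the second bound is tight up to a constant. Hence this class has $V=\Theta\big(\beta|\mathcal X|\log\frac{2T}{\beta|\mathcal X|}\big)$ for $T\ge\beta|\mathcal X|$.*

3. *For the square loss and every integer $1\le n\le\mathrm{sfat}_\alpha(\mathcal F)$,*
$$\Big\lfloor\frac{n}{\log_2(6n^2/\alpha)}\Big\rfloor\le\mathrm{bdim}_{\alpha^2}(\mathcal F)\le\mathrm{sfat}_\alpha(\mathcal F).$$
*Hence, if $\mathrm{sfat}_\alpha=\Theta(\alpha^{-p})$ and $\beta\le T$, then $V=\widetilde\Theta(\beta^{2/(p+2)}T^{p/(p+2)})$.*

Part 2 recovers the finite-class bound of [8], with a larger power of $C$. It also shows that the logarithm in the $|\mathcal X|\log T$ term is necessary.

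**Proposition 4.9 (Unknown oracle error).** *There is a deterministic learner that is not given $\beta$ and satisfies $\mathrm{Est}_T=O\big(C^9(\Psi(\beta,T)+\beta)\big)$ for every $\beta\ge1$.*

Both results are proved in Appendix B.

## 5 Conclusions and Discussion

We determined the minimax error of OEOE for every function class and metric-like loss when $\beta\ge1$. We also showed that, for conditional density estimation, any efficient online estimator can be run from an offline oracle at the price of a factor $O(\beta)$.

Algorithm 2 is not computationally efficient, and the hardness result of [8] rules out an efficient algorithm for all classes under standard complexity assumptions. It remains open which classes admit an efficient learner with error $O(\Psi)$ when $\Psi$ is much smaller than $\beta R(T/\beta)$. Another question is the regime $0<\beta<1$ for continuous losses, which lies between our result and the characterization of [1] at $\beta=0$.

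## A Proofs for Sections 2 and 3

*Proof of Lemma 2.1.* Let $z_0=\mathrm{med}(\nu)$ and $r=r(z)$. The ball of radius $r$ around $z$ has more than half of the mass. Any support point $z_1$ in this ball has $r(z_1)\le2Cr$, so $r(z_0)\le2Cr$. The ball of radius $2Cr$ around $z_0$ therefore also has more than half of the mass, and the two balls intersect. Hence
$$D(z_0,z)\le C(2Cr+r)\le3C^2r.$$
By minimality of $r$, at least half of the mass has $D(\cdot,z)\ge r$. ∎

*Proof of Theorem 3.3.* Call a run of step 1 *ideal* if it uses $f_\star$ in place of $\hat f_t$. Let $\epsilon_t(x)$ be the expectation of $D(h(x),f_\star(x))$, where $h$ is the output of an ideal run in round $t$. This is a deterministic function of $f_\star$, $x_1,\dots,x_{t-1}$ and $x$.

*Error of the ideal runs.* Fix any sequence $x_1,\dots,x_T$, and draw independent $b_t\sim\mathrm{Bernoulli}(\rho)$. Run $\mathcal A$ with true outcomes on the rounds with $b_t=1$. Its estimator before round $t$ is distributed as the output of an ideal run and is independent of $b_t$. Its expected cumulative error is therefore $\rho\sum_t\epsilon_t(x_t)$.

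Conditioning on the $b_t$ and using Assumption 3.1, the same quantity is at most $\mathbb ER(\sum_tb_t)\le R(\rho T)$. Thus
$$\sum_{t=1}^T\epsilon_t(x_t)\le\frac{R(\rho T)}{\rho}\le128\,\kappa\beta\,R(T/\beta). \tag{2}$$
This holds for every sequence, so it also holds for an adaptively chosen one.

*Stability.* Condition on the history up to the receipt of $\hat f_t$. The input of a run has independent coordinates indexed by $s<t$. Coordinate $s$ is blank with probability $1-\rho$, and is otherwise drawn from the kernel. Let $P$ and $Q$ be the laws of the ideal and actual inputs. Squared Hellinger distance is subadditive over products, so Assumption 3.2 and (1) give
$$H^2(P,Q)\le\rho\sum_{s<t}H^2\big(\mathcal K(f_\star(x_s)),\mathcal K(\hat f_t(x_s))\big)\le\rho\kappa\beta=\frac1{128}.$$
Hence $\mathrm{TV}(P,Q)\le\sqrt{2H^2(P,Q)}\le1/8$.

*Aggregation.* Fix $x$. By Markov's inequality, an ideal run has error above $8\epsilon_t(x)$ at $x$ with probability at most $1/8$. An actual run does so with probability at most $1/4$. By Hoeffding's inequality, with probability at least $1-e^{-M/8}$, more than half of the $M$ runs have error at most $8\epsilon_t(x)$. On this event, Lemma 2.1 gives
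$$D\big(\bar f_t(x),f_\star(x)\big)\le24C^2\epsilon_t(x).$$
Given the history, $x_t$ is independent of the runs, so we may take $x=x_t$. A union bound over $t$, together with (2), proves the first claim. A union bound over all pairs $(t,x)$ proves the second. ∎

## B Proofs for Section 4

*Proof of Lemma 4.3.* Let $r=\mathrm{rank}(S,G)$ and fix $x$. Call a pair $(z,\alpha)$ with $\alpha\ge\gamma$ *full* if
$$\mathrm{rank}\big(S+(x,\alpha),\ \{f\in G:D(f(x),z)\le\alpha\}\big)\ge r.$$
A full pair remains full when $\alpha$ increases, since the subclass grows and (E2) becomes weaker.

Suppose that $(z,\alpha)$ and $(z',\alpha)$ are both full. Take witnessing trees of depth $r$ and join them under a root labeled $(x,\alpha)$. Leaves on the same side satisfy (E1), and satisfy (E2) with the prefix $S$. Leaves on opposite sides satisfy (E2) with that prefix because $(S,G)$ is a state.

The joined tree has depth $r+1$, so (E1) must fail at the root. Thus some leaves $f,f'$ on opposite sides have $D(f(x),f'(x))<\alpha$. Two applications of the triangle inequality give
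$$D(z,z')\le C(\alpha+2C\alpha)\le3C^2\alpha. \tag{3}$$

If no pair is full, define $\phi_\omega(x)$ arbitrarily. Otherwise the infimum of the full scales is at least $\gamma>0$. Choose a full pair $(z_0,\alpha_0)$ with $\alpha_0$ at most twice this infimum, and set $\phi_\omega(x)=z_0$. For any full $(z,\alpha)$, both $(z_0,2\alpha)$ and $(z,2\alpha)$ are full. Then (3) gives $D(z_0,z)\le6C^2\alpha$.

Consequently, if $D(\phi_\omega(x),g(x))>6C^2\alpha$, the pair $(g(x),\alpha)$ is not full. Every function that survives the update has $D(f(x),g(x))\le\alpha/(4C)\le\alpha$. The updated state therefore has rank less than $r$. ∎

*Proof of Corollary 4.8.* We prove the claims about the dimension. The rates then follow from Theorem 4.2.

*Part 1.* Condition (E1) implies $\gamma_v\le1$ at every node. A single disagreement at a strict ancestor would thus contribute at least $1$ to (E2). So every $\gamma$-tree is a Littlestone tree. Conversely, a Littlestone tree is a $\gamma$-tree with all $\gamma_v=1$.

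*Part 2.* Leaves are distinct by (E1), which gives the first bound. If $u$ is a strict ancestor of $v$ and $x_u=x_v$, then (E1) and (E2) give $\gamma_v\le\gamma_u/2$. Each covariate therefore occurs at most $\log_2(2/\gamma)$ times on a path.

For $[0,1]^{\mathcal X}$, consider the functions $f(x)=\sum_{j=1}^J\sigma_{x,j}4^{-j}$ with bits $\sigma_{x,j}\in\{0,1\}$. Branch on the bits one covariate at a time, in increasing order of $j$. Give the nodes for bit $(x,j)$ the scale $\frac49 16^{-j}$.

Leaves that split at $(x,j)$ agree on all earlier covariates. At $x$, their difference lies between $\frac23 4^{-j}$ and $\frac43 4^{-j}$. So (E1) holds, and the sum in (E2) is at most $4\sum_{k\ge1}16^{-k}<1/2$. We may take $J=\lfloor\log_{16}(4/(9\gamma))\rfloor$. If this is less than $1$, the class $\{0,1\}^{\mathcal X}$ still gives depth $|\mathcal X|$.

*Part 3.* Consider a node $v$ of an $\alpha^2$-tree. At $x_v$, leaves in the same child subtree differ by at most $\sqrt{\gamma_v/2}$. Leaves in different child subtrees differ by at least $\sqrt{\gamma_v}\ge\alpha$. The two sets of values cannot interleave, so one lies at least $\alpha$ above the other. This proves the upper bound.

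For the lower bound, take a tree of depth $n$ witnessing $\mathrm{sfat}_\alpha\ge n$. Divide $[0,1]$ into $q=\lceil\sqrt{2n}/\alpha\rceil$ equal bins. Let $L$ be any set of at least two leaves. Descend from the root, always entering a child that contains at least as many members of $L$ as its sibling. The $n$ discarded subtrees together contain $|L|-1\ge|L|/2$ members. So at some node $v$, both children contain at least $|L|/(2n)$ members.

On each side of $v$, keep the members whose values at $x_v$ lie in that side's most populated bin. This gives two subsets of size at least $|L|/(2nq)$, and $2nq\le6n^2/\alpha$. Create a node labeled $(x_v,\alpha^2)$ and recurse on the two subsets.

Starting from all $2^n$ leaves, the recursion continues for $\lfloor n/\log_2(6n^2/\alpha)\rfloor$ levels. Pick one function from each final set. Condition (E1) follows from shattering. In (E2), each of the at most $n$ ancestors contributes at most $1/(q^2\alpha^2)\le1/(2n)$. ∎

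*Proof of Proposition 4.9.* For $b\ge1$, let $U(b)=9000C^6\Psi(b,T)+b$. The proof of Theorem 4.2 gives a deterministic learner $\mathcal L_b$ with error at most $U(b)$ whenever $\beta\le b$. The function $\Psi(\cdot,T)$ is concave and nondecreasing on $(0,\infty)$, so $U$ is continuous, increasing and unbounded. For $j\ge0$, define $b_j$ by
$$U(b_j)=U_j:=(2C^2)^jU(1).$$

In round $t$, compute $\hat E_t=\sum_{s<t}D(\bar f_s(x_s),\hat f_t(x_s))$. Let $j_t$ be the least $j\ge j_{t-1}$ with $\hat E_t\le8C^2U_j$, where $j_0=0$. Output the estimator that $\mathcal L_{b_{j_t}}$ produces on the entire history. By (1),
$$\mathrm{Est}_t\le C(\hat E_t+\beta)+1\le8C^3U_{j_t}+C\beta+1. \tag{4}$$

Let $i$ be the least index with $b_i\ge\beta$. Then $1\le\beta\le U_i\le2C^2U(\beta)$. We show by induction that $j_t\le i$ for all $t$.

Suppose this holds before round $t$. The earlier rounds with index less than $i$ form a prefix. By (4), their total error is at most $4CU_i+C\beta+1\le6CU_i$. The earlier rounds with index $i$ have total error at most $U_i$. Hence
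$$\hat E_t\le C(6CU_i+U_i+\beta)\le8C^2U_i,$$
and so $j_t\le i$. The same accounting over all $T$ rounds gives $\mathrm{Est}_T\le7CU_i\le14C^3U(\beta)$. ∎

## C Lower Bound

**Theorem C.1.** *Suppose $\mathcal F$ has a $\gamma$-tree of depth $d$. For every randomized learner, there are a target, a covariate sequence and oracle outputs in $\mathcal F$ satisfying (1) such that*
$$\mathbb E[\mathrm{Est}_T]\ge\frac{\min\{\beta d,\gamma T\}}{6C^2}.$$

*Proof.* Raise each $\gamma_v$ to the minimum of $D(f(x_v),f'(x_v))$ over leaves $f,f'$ on opposite sides of $v$. Both (E1) and (E2) are preserved. Let $f_v$ be a member of a minimizing pair.

By (E2), leaves on the same side of $v$ are within $\gamma_v/2$ at $x_v$. The triangle inequality then shows that every leaf $f$ below $v$ satisfies
$$D\big(f_v(x_v),f(x_v)\big)\le\tfrac32C\gamma_v. \tag{5}$$
Set $n_v=\lceil\beta/(3C\gamma_v)\rceil$. Since $\beta/\gamma_v\ge1$ and $\lceil y/3\rceil\le y$ for $y\ge1$, we have $n_v\le\beta/\gamma_v$.

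*The adversary.* Choose $f_\star$ uniformly among the leaves and follow its path from the root. At node $v$, present $x_v$ for $n_v$ rounds, and let the oracle output $f_v$ in each of them. If a leaf is reached before the horizon, the oracle outputs $f_\star$ from then on.

*The oracle satisfies (1).* Consider a round spent at $v$. Both $f_v$ and $f_\star$ lie below $v$. By (E2), the oracle's error on the rounds spent at ancestors of $v$ is at most
$$\beta D_{S_v}(f_v,f_\star)\le\beta/2.$$
By (5), its error on the earlier rounds spent at $v$ is at most $(n_v-1)\cdot\frac32C\gamma_v\le\beta/2$.

*The learner's error.* Condition on round $t$ being spent at $v$. The learner's input is then fixed, and $f_\star$ is uniform among the leaves below $v$. Match the leaves on the two sides of $v$ in pairs. For every prediction $z$ and every matched pair $f,f'$, condition (E1) gives
$$D\big(z,f(x_v)\big)+D\big(z,f'(x_v)\big)\ge\gamma_v/C.$$
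The conditional expected error in this round is therefore at least $\gamma_v/(2C)$.

It remains to sum $\gamma_v$ over the rounds spent at internal nodes. If all $T$ rounds are spent there, the sum is at least $\gamma T$. Otherwise all $d$ nodes on the path are completed, and the sum is at least $d\beta/(3C)$. This proves the bound on average over $f_\star$, and hence for some leaf. ∎
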